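# On the nth order tensor decomposition with linear independence in one group of modes: uniqueness and computation when three short modes are random

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider decompositions of an $I_1\times\cdots\times I_s\times2\times2\times m$ tensor into $R$ rank-1 terms. The first $s\ge2$ component matrices are fixed, and we assume only that their Khatri–Rao product has full column rank. Thus $R$ may be as large as $N=I_1\cdots I_s$. Let $d=I_1+\cdots+I_s$. We prove that if $m\ge5d^3$, then the decomposition is unique for almost all choices of the last three component matrices. If these three matrices are standard Gaussian, we also show how to compute the terms to accuracy $\varepsilon$ with high probability. With $\kappa$ bounding the condition number of the normalized Khatri–Rao product, this takes $d^{O(d)}m^{O(1)}$ operations once $m$ exceeds a fixed power of $d\log(\kappa/\varepsilon)$. For bounded $I_j$, polynomially bounded $\kappa/\varepsilon$, and $N^\alpha\le m\le N$ with $\alpha>0$ fixed, it takes polynomial time. For bounded $I_j$, these results cover $R$ nearly as large as the number of entries of the tensor, whereas Kruskal's condition stops at twice the square root of that number.

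**Key words.** tensor decomposition, uniqueness, Candecomp, Parafac, Khatri–Rao product

**AMS subject classifications.** 15A69, 15A23, 68Q25

## 1. Introduction

The Candecomp/Parafac decomposition [8] writes a real $I_1\times\cdots\times I_n$ tensor as

$$\underline T=\sum_{r=1}^R a_r^{(1)}\circ\cdots\circ a_r^{(n)}.\tag{1.1}$$

The vectors $a_r^{(j)}$ are the columns of the component matrix $A^{(j)}$. We write $\otimes$ for the Kronecker product and $\odot$ for the Khatri–Rao product, and we identify a tensor with its vectorization. The pseudoinverse of $A$ is $A^+$. Norms are Euclidean or spectral, except for the Frobenius norm $\|\cdot\|_F$, whose inner product is $\langle\cdot,\cdot\rangle$.

**Definition 1.1.** The decomposition (1.1) is *unique* if every expression of $\underline T$ as a sum of at most $R$ nonzero rank-1 tensors has the same terms as (1.1).

Kruskal [15] gave the classical uniqueness condition for $n=3$. It was extended to all orders by Sidiropoulos and Bro [19] and generalized by Lovitz and Petrov [17]. Weaker conditions are available when one component matrix has full column rank. They are due to Jiang and Sidiropoulos [11] and De Lathauwer [6] for low orders, and to Stegeman [21] for all orders.

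Each of these conditions can be applied after merging modes, which replaces a group of component matrices by their Khatri–Rao product. This has a limit. Let $\Pi=I_1\cdots I_n$. The conditions of [6, 11, 21] need full column rank for one group and also for the complementary group; see [21, Lemma 3.1]. Hence they force $R\le\sqrt\Pi$. For three groups of sizes $N_1\ge N_2\ge N_3$, Kruskal's condition forces $R\le N_2+N_3\le2\sqrt\Pi$. Uniqueness is known for much larger $R$ when *all* component matrices are generic [2, 3]. Those results say nothing about a prescribed component matrix, and they do not compute the terms.

Algorithms meet the same limit. To our knowledge, the polynomial-time guarantees for fixed, generic, or randomly perturbed components all require $R=O(\sqrt\Pi)$; see [1, 4, 12, 14, 16, 20]. For orders three and four, Jha, Mazzali, and Xu [10] pass this threshold in subexponential time when all components are independent random sign vectors.

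In this paper we keep linear independence in one group of modes and drop it in the complementary group. The independent group is otherwise arbitrary. The complementary group consists of three random modes, and it may be exponentially smaller than $R$. We show that the decomposition is still unique and can still be computed.

## 2. Roadmap of results

Throughout, $n=s+3$, $s\ge2$, and $I_1,\dots,I_s\ge2$. We put

$$A=A^{(1)}\odot\cdots\odot A^{(s)},\qquad N=I_1\cdots I_s,\qquad d=I_1+\cdots+I_s .$$

Note that $d\ge4$ and $N<2^d$. The last three component matrices are denoted by $B$, $E$, and $G$. They have $2$, $2$, and $m$ rows, respectively. Hence

$$\underline T=\sum_{r=1}^R a_r\otimes b_r\otimes e_r\otimes g_r ,\tag{2.1}$$

where $a_r,b_r,e_r,g_r$ are the columns of $A,B,E,G$. Our standing assumption is $\operatorname{rank}(A)=R$.

For $m\ge R$ and generic $G$, we are in the setting of [21]. There, the slices along the last mode span the space $L$ generated by the tensors $a_r\otimes b_r\otimes e_r$, and one looks for the rank-1 tensors in $L$. For $m<R$, the slices span only an $m$-dimensional part of $L$, so this approach cannot start.

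Theorem 4.1 states that, for every $A$ of rank $R$ and almost all $(B,E,G)$, the decomposition is unique if $m\ge5d^3$. The bound does not involve $R$. For example, let $I_1=\cdots=I_s=2$, so that $m=40s^3$ suffices. Then any basis of rank-1 tensors may serve as the columns of $A$, and $R=2^s=\Pi/(160s^3)$. This exceeds $2\sqrt\Pi$ for $s\ge23$. For fixed $s\ge4$ and $I_1=\cdots=I_s\to\infty$, the limit $2\sqrt\Pi$ is exceeded as well.

Theorem 5.1 computes the decomposition when $(B,E,G)$ is Gaussian and $m$ is somewhat larger. No incoherence is assumed for $A$. In part (i) of that theorem, the condition number of $A$ enters the required $m$ and the running time only through its logarithm. For bounded $I_j$ and polynomially bounded $\kappa/\varepsilon$, part (i) needs only polylogarithmic $m$ and takes time $N^{O(\log\log N)}$. Under the same restrictions, part (ii) takes polynomial time when $m=N^\alpha$. In that case $R=N$ is of order $\Pi^{1/(1+\alpha)}$.

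Both proofs have the following plan.

1. The last mode is used to enclose $L$ in a space that is only slightly larger. The excess is described by few parameters.
2. So few parameters cannot match more than a small fraction of the random vectors $b_r$. As a result, most terms have a dual vector that annihilates the excess. The vectors $e_r$ tell these dual vectors apart.
3. The dual vectors determine most terms modulo a small subspace. The rank-1 structure of the $a_r$ removes this ambiguity for all but a few terms.

In the algorithm, step 1 repeatedly fits a sample covariance matrix and whitens by the result. Fitting a covariance matrix by a nonnegative combination of rank-1 matrices is used in array processing [7]. Reweighting by an estimated covariance matrix occurs in sparse Bayesian learning [23], and recursive preconditioning occurs in [13]. Step 2 uses a matrix pencil, as in [8, 16]. What we add is an analysis showing that far fewer than $R$ slices suffice for an arbitrary $A$ of rank $R$.

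Section 3 gives necessary conditions. Section 4 proves uniqueness, section 5 presents the algorithm, and section 6 discusses the results.

## 3. Necessary conditions

The next lemma shows that a last mode alone is not enough, and that $m$ must grow with $d$.

**Lemma 3.1.** *Let $R=N$.*

(i) *If the modes $B$ and $E$ are omitted from (2.1), the decomposition is not unique for any $m$ and any $G$.*

(ii) *If $3m<d-s+2$, there are $A^{(1)},\dots,A^{(s)}$ with $\operatorname{rank}(A)=R$ such that (2.1) is not unique for almost all $(B,E,G)$.*

*Proof.* For (i), expand the slices in a different basis of rank-1 tensors.

For (ii), scale the first entries of the vectors in modes $1,\dots,s+2$ to one. The decompositions then depend on $R(d-s+2+m)>4Nm$ parameters, while the tensor has $4Nm$ entries. The Jacobian of the parametrization has maximal rank almost everywhere. At such points the fibers have positive dimension. Almost every $A$ has rank $N$, so Fubini's theorem gives the claim. □

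Since $d-s\ge d/2$, no bound on $m$ below $d/6$ can hold in the next theorem.

## 4. Uniqueness of the decomposition

**Theorem 4.1.** *Let $A^{(1)},\dots,A^{(s)}$ be any matrices with $\operatorname{rank}(A)=R$, and let $m\ge5d^3$. Then, for almost all $(B,E,G)$, the tensor (2.1) has rank $R$ and its decomposition is unique. This remains true if complex alternative decompositions are allowed.*

*Proof.* Let $\mathbb F$ be the field generated over $\mathbb Q$ by the entries of $A^{(1)},\dots,A^{(s)}$. Since $\mathbb F$ is countable, the entries of almost every $(B,E,G)$ are algebraically independent over $\mathbb F$. We assume this, and we work over $\mathbb C$.

Put $x_r=a_r\otimes b_r\otimes e_r$. Suppose that

$$\sum_{r=1}^R x_r\otimes g_r=\sum_{j=1}^{R'}x_j'\otimes g_j',\qquad x_j'=a_j'\otimes b_j'\otimes e_j',\qquad R'\le R,\tag{4.1}$$

where all terms are nonzero rank-1 tensors. Cancel the terms common to both sides. The hypotheses persist, so it suffices to obtain a contradiction when $R\ge1$ and there are no common terms. Let $L$ and $L'$ be the spans of the $x_r$ and the $x'_j$. Put $W=L+L'$ and $k=\dim W-\dim L'$.

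*Step 1: $k\le Rd/m$.* Scale a nonzero entry of each factor of each $x_j'$ to one. Then $x_j'$ is given by $d-s+2\le d$ numbers. Adjoining all these numbers to $\mathbb F(B,E)$ gives an extension $\mathbb F_1$ of transcendence degree at most $Rd$.

Choose a matrix $\Psi$ over $\mathbb F_1$ with kernel $L'$. The matrix $\Psi[x_1\cdots x_R]$ has rank $k$, and by (4.1) it annihilates $G^\top$. So the entries of $G$ have transcendence degree at most $(R-k)m$ over $\mathbb F_1$. Therefore $Rm\le Rd+(R-k)m$, as claimed.

Since $\dim L=R\ge\dim L'$, the space $W$ is spanned by $L$ and at most $k$ of the $x_j'$. Let $V_0$ be the span of the corresponding $a_j'$. Then

$$\dim W\le R+k,\qquad W\subseteq L+V_0\otimes\mathbb C^4 .\tag{4.2}$$

*Step 2: most terms have a dual vector.* Consider the linear space of all $\gamma\in\mathbb C^R$ with $\sum_r\gamma_r\,a_r\otimes b_r\in V_0\otimes\mathbb C^2$. Let $J$ be the union of their supports, and choose one such $\gamma$ with support $J$.

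The vectors $\xi=(\gamma_rb_{1r})_r$ and $\zeta=(\gamma_rb_{2r})_r$ lie in $K=\{v:Av\in V_0\}$. This space has dimension at most $k$. It has a basis over a field of transcendence degree at most $k(d-s)$ over $\mathbb F$. Adjoining the coordinates of $\xi$ and $\zeta$ in this basis gives transcendence degree at most $k(d-s)+2k\le kd$. The resulting field contains the ratios $b_{2r}/b_{1r}=\zeta_r/\xi_r$ for $r\in J$, which are algebraically independent over $\mathbb F$. Hence

$$|J|\le kd.\tag{4.3}$$

For $r\notin J$, there is a linear functional $u_r$ that vanishes on $V_0\otimes\mathbb C^2$ and satisfies $u_r(a_l\otimes b_l)=\delta_{rl}$ for all $l$.

*Step 3: most terms can be matched.* For $r\notin J$, choose functionals $f_r$ and $f_r^\perp\ne0$ on $\mathbb C^2$ with $f_r(e_r)=1$ and $f_r^\perp(e_r)=0$. Put $\phi_r=u_r\otimes f_r$, so that $\phi_r(x_l)=\delta_{rl}$. Applying $\phi_r$ to (4.1) gives

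$$g_r=\sum_j\phi_r(x_j')\,g_j' .$$

Thus $S_r=\{j:\phi_r(x_j')\ne0\}$ is nonempty. By (4.2), $u_r\otimes f_r^\perp$ vanishes on $W$, so $e_j'$ is proportional to $e_r$ for every $j\in S_r$. It follows that the sets $S_r$ are disjoint. Since $R'\le R$, at least $R-2|J|$ of them are singletons.

If $S_r=\{j\}$, rescale so that $\phi_r(x_j')=1$. Then $g_j'=g_r$, and $x_r-x_j'$ belongs to

$$W_1=\{w\in W:\phi_l(w)=0\text{ for all }l\notin J\},\qquad\dim W_1\le k+|J|.$$

There are no common terms, so $x_r\ne x_j'$. As $\phi_r$ equals one on both, they are not proportional. Hence their factors are linearly independent in some mode $i\le s+1$.

*Step 4: counting the matched terms.* For each $i\le s+1$, choose two functionals on $\mathbb C^{I_i}$ that are independent on each of the finitely many independent pairs found in Step 3. Let $U_i$ be spanned by the contractions of $W_1$ in mode $i$ with these two functionals. Then $\dim U_i\le2\dim W_1$.

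Suppose $x_r$ and its partner $x_j'$ differ in mode $i$. Some combination of the two functionals annihilates the factor of $x_j'$ but not that of $x_r$. Applying it to $x_r-x_j'\in W_1$ shows that $x_r\in\mathbb C^{I_i}\otimes U_i$, where the first factor stands for mode $i$. The $x_r$ are linearly independent, so

$$R-2|J|\le\sum_{i\le s+1}I_i\dim U_i\le(2d+4)(k+|J|).$$

By (4.3), Step 1, and $d\ge4$, we obtain

$$R\le(2d^2+8d+4)k\le\tfrac{17}4d^2\cdot\frac{Rd}{m}<R .$$

This is the desired contradiction. □

The theorem also applies when $B$ and $E$ have more than two rows. Uniqueness for a subtensor determines $A$, and multiplication by $A^+$ then determines the other modes.

## 5. Computing the decomposition

We count real arithmetic operations, comparisons, and draws of uniform random numbers. As in [12], eigenvalue and singular value decompositions are allowed at polynomial cost. This includes finding the real roots of a univariate polynomial.

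**Theorem 5.1.** *Let $A^{(1)},\dots,A^{(s)}$ be any matrices such that the $R$ singular values of $A$ lie in $[1/\kappa,1]$, where $\kappa\ge2$. Let the entries of $B,E,G$ be independent standard Gaussian variables, and let $0<\varepsilon\le1$. In each case below there is a randomized algorithm that is given $R,\kappa,\varepsilon$ and an approximation of $\underline T$. With probability at least $1-1/N$, it returns $R$ rank-1 tensors that are, in some order, within $\varepsilon$ of the terms of (2.1).*

(i) *For an absolute constant $C$, suppose that $m\ge(d\log_2(\kappa/\varepsilon))^C$. The algorithm uses $d^{O(d)}m^{O(1)}$ operations. It tolerates arbitrary input errors of size $\varepsilon(\kappa Nm)^{-Cd}$ in each entry.*

(ii) *Fix $I_{\max}$, $c>0$, and $0<\alpha\le1$. Suppose that $I_j\le I_{\max}$ for $j\le s$, that $\kappa/\varepsilon\le N^c$, and that $N^\alpha\le m\le N$. For $N$ sufficiently large, the algorithm uses $N^{C'}$ operations and tolerates arbitrary input errors of size $N^{-C'}$ in each entry. Here $C'$ depends only on $I_{\max},c,\alpha$.*

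The algorithm works in stages, each of which finds most of the remaining terms. Section 5.1 fixes the setting. Sections 5.2–5.4 describe one stage, and section 5.5 completes the proof.

### 5.1. Setting and parameters

Let $\Lambda=\lceil\kappa\rceil Nm$. We write $x\lesssim y$ if $x\le\Lambda^{c_0}y$ for an absolute constant $c_0$. The symbol $O^*(y)$ denotes a quantity of norm $\lesssim y$.

The thresholds $\lambda^{-1},\Lambda_0,\dots,\Lambda_4$ below are sufficiently large absolute powers of $\Lambda$, chosen in this order. A sufficiently large absolute constant $C_*$ is chosen last. No implied constant depends on $C_*$ or on the stage.

The parameters are positive integers $p,q$, a number $\theta\in(0,\frac12]$, and a family $\mathcal U$ of $M$ subspaces of $\mathbb R^N$, each of dimension at most $D$. Put $\delta=\varepsilon\Lambda^{-C_*q}$. We require that every rank-1 tensor of norm one in $\mathbb R^N$ be within $\delta$ of a member of $\mathcal U$. We also require, for a large absolute constant $C_0$, that

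$$\theta^p\le\delta^3,\qquad\big(64d^2p\theta(D+\log_2M)\big)^q<\frac1N,\qquad m\ge C_0\,pq\,\theta^{-8}\big(D+\log(M\Lambda)\big).\tag{5.1}$$

We first remove the input errors, assumed to be at most $\delta\Lambda^{-3}$. Add a common offset, uniform on $[0,\delta]$, to all entries, and round down to multiples of $\delta$. With probability $1-O(\Lambda^{-2})$, no shifted exact entry is within $\delta\Lambda^{-3}$ of such a multiple. The result is then the same as for exact input, so we analyze that case.

Let $T$ be the $4N\times m$ unfolding of the rounded tensor. Given $B$, $E$, and the offset, column $i$ of $T$ depends only on row $i$ of $G$. We set the first column aside. From the others we form $pq$ disjoint *batches* of $m_0=\lfloor(m-1)/(pq)\rfloor$ columns.

For each $r$, fix a vector $\bar a_r$ in a member of $\mathcal U$ with $\|\bar a_r-a_r\|\le\delta$. In this section we put

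$$h_r=\bar a_r\otimes b_r,\qquad x_r=h_r\otimes e_r,\qquad z_r=g_{1r}x_r,\qquad\mathcal D=\bigcup_{U\in\mathcal U}U\otimes\mathbb R^4 .$$

Thus $x_r\in\mathcal D$. With probability $1-O(\Lambda^{-1})$, all entries of $B,E,G$ have modulus at most $\Lambda$, and

$$\|b_r\|,\ \|e_r\|,\ |g_{1r}|\ge\Lambda^{-2},\qquad\angle(e_r,e_l)\ge\Lambda^{-3}\quad(r\ne l).\tag{5.2}$$

Angles are measured between lines. On this event, the matrices $\bar A,H,X,Z$ with columns $\bar a_r,h_r,x_r,z_r$ have full column rank. They and their pseudoinverses have norm $\lesssim1$. Moreover, $T=XG^\top+O^*(\delta)$.

Put $\delta_i=\Lambda_4^{i-1}\delta$. By the choice of $C_*$, each $\delta_i$ with $i\le q+1$ is below $\varepsilon$ times any absolute negative power of $\Lambda$ that we need.

At the start of stage $i$, there is a set $\mathcal R$ of $\nu$ indices whose terms have not been found. The algorithm holds a matrix $F$ with

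$$\|F\|\le\delta_i/\delta,\qquad\|Fx_r-x_r\|\le\delta_i\ \ (r\in\mathcal R),\qquad\|Fx_r\|\le\delta_i\ \ (r\notin\mathcal R).\tag{5.3}$$

Both $F$ and $\mathcal R$ are determined by $B$, $E$, the offset, and the rows of $G$ used so far. Initially, $F=\mathrm{Id}$ and $\nu=R$. We stop when $\nu=0$.

Within a stage, put $\sigma=\Lambda_0\delta_i$. Let $X_{\mathcal R}$ consist of the columns $x_r$ with $r\in\mathcal R$, and let $L$ be its column space.

### 5.2. Enclosing the span of the terms

Starting from $\Sigma_0=\theta^{-p}\sigma^2\,\mathrm{Id}$, we perform $p$ rounds. Round $t$ uses a new batch $T_t$, for $t=0,\dots,p-1$. Put $\eta=\theta^4/100$ and

$$\widehat Q_t=\frac1{m_0}\Sigma_t^{-1/2}FT_tT_t^\top F^\top\Sigma_t^{-1/2},\qquad Q_t=\Sigma_t^{-1/2}X_{\mathcal R}X_{\mathcal R}^\top\Sigma_t^{-1/2}.$$

The algorithm knows $\widehat Q_t$, but not $Q_t$. Let $\mathcal K_t$ be the convex cone generated by the matrices $vv^\top$ with $v\in\Sigma_t^{-1/2}\mathcal D$. It contains $Q_t$.

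The algorithm finds a matrix $P_t$ that minimizes $\|P-\widehat Q_t\|_F^2$, up to an additive error $\eta$, over

$$\{P\in\mathcal K_t:\operatorname{tr}P\le\beta\},\qquad\beta=\operatorname{tr}\widehat Q_t+3\eta\nu.\tag{5.4}$$

It then sets

$$\Sigma_{t+1}=\Sigma_t^{1/2}(\theta\,\mathrm{Id}+P_t)\Sigma_t^{1/2}.\tag{5.5}$$

Note that $\Sigma_t\succeq\sigma^2\mathrm{Id}$ for $t\le p$.

**Lemma 5.2.** *Suppose that $\|Q_t\|_F\le2\sqrt\nu$. Apart from the exceptional event of section 5.1 and an event of conditional probability at most $\Lambda^{-3}$,*

$$\|P_t-Q_t\|_F\le\theta^2\sqrt\nu,\qquad\operatorname{tr}P_t\le\operatorname{tr}Q_t+\theta^2\nu .$$

*Proof.* We omit the index $t$. Put $Y=\Sigma^{-1/2}X_{\mathcal R}$. Let $\Gamma$ be the $m_0\times\nu$ block of $G$ belonging to this batch and to $\mathcal R$. Conditional on all data used earlier, $Y$ is fixed and $\Gamma$ is standard Gaussian. Put $Q'=Y\Gamma^\top\Gamma Y^\top/m_0$.

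The singular values of a standard Gaussian $m_0\times k$ matrix, $k\le m_0$, lie within $\sqrt k+\tau$ of $\sqrt{m_0}$ with probability at least $1-2e^{-\tau^2/2}$; see [5, Theorem II.13]. As $v$ ranges over $\Sigma^{-1/2}\mathcal D$ and the coordinate vectors, $Y^\top v$ ranges over at most $M+4N$ subspaces of dimension at most $4D$. By (5.1), with conditional probability at least $1-\Lambda^{-3}$, all these $v$ satisfy

$$|v^\top(Q'-Q)v|\le\eta\,v^\top Qv .$$

The rest of the proof is deterministic.

Since $Q$ has rank at most $\nu$, we have $\operatorname{tr}Q\le2\nu$, and so $\operatorname{tr}Q'\le3\nu$. By (5.3),

$$\Sigma^{-1/2}FT_t=Y\Gamma^\top+O^*(\delta_i/\sigma).$$

Also $\eta^{-1}\lesssim1$ by (5.1). Hence the choice of $\Lambda_0$ makes the trace norm of $\widehat Q-Q'$ at most $\eta/(3\nu)$. It follows that $|\operatorname{tr}\widehat Q-\operatorname{tr}Q|\le3\eta\nu$, and that

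$$|\langle P,\widehat Q-Q\rangle|\le\eta\langle P,Q\rangle+\eta\qquad\text{for }P\in\mathcal K,\ \operatorname{tr}P\le3\nu .$$

In particular, $\operatorname{tr}Q\le\beta\le\operatorname{tr}Q+6\eta\nu\le3\nu$. This proves the trace bound and shows that $Q$ lies in (5.4).

For the computed $P$ we therefore have $\|P-\widehat Q\|_F^2\le\|Q-\widehat Q\|_F^2+\eta$. With $w=\|P-Q\|_F$, this gives

$$w^2\le2\langle P-Q,\widehat Q-Q\rangle+\eta\le2\eta\big(\langle P,Q\rangle+\|Q\|_F^2\big)+5\eta\le21\eta\nu+4\eta w\sqrt\nu .$$

Thus $w\le10\sqrt{\eta\nu}=\theta^2\sqrt\nu$. □

From now on we exclude these exceptional events and write $\Sigma=\Sigma_p$. The next lemma shows that the ellipsoid defined by $\Sigma$ contains the terms, up to a moderate factor, and is very thin outside a space slightly larger than $L$.

**Lemma 5.3.** *We have*

$$\Sigma\succeq\sigma^2\mathrm{Id},\qquad X_{\mathcal R}X_{\mathcal R}^\top\preceq2\sqrt\nu\,\Sigma.\tag{5.6}$$

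*Moreover, there is a sum $V_0$ of $k\le2p\theta\nu$ members of $\mathcal U$ such that*

$$\phi^\top\Sigma\phi\lesssim\sigma^2\|\phi\|^2\qquad\text{for all }\phi\perp L+V_0\otimes\mathbb R^4.\tag{5.7}$$

*Proof.* We show by induction that $\|Q_t\|_F\le2\sqrt\nu$. This holds for $t=0$, because $\Sigma_0\succeq\delta^{-1}\mathrm{Id}$ by (5.1).

Put $O=(\theta\,\mathrm{Id}+P_t)^{-1/2}$. The matrix $Q_{t+1}$ has the same eigenvalues as

$$OQ_tO=OP_tO+O(Q_t-P_t)O .$$

The first summand has spectral norm at most one. By Lemma 5.2, the second has Frobenius norm at most $\theta\sqrt\nu$. Compress both to the column space of $OQ_tO$, which has dimension $\nu$. This gives $\|Q_{t+1}\|_F\le(1+\theta)\sqrt\nu$ and proves (5.6).

Let $\Pi_t$ be the orthogonal projector onto the column space of $Q_t$. By Lemma 5.2,

$$\operatorname{tr}\big((\mathrm{Id}-\Pi_t)P_t\big)=\operatorname{tr}(P_t-Q_t)+\langle\Pi_t,Q_t-P_t\rangle\le2\theta^2\nu .$$

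Let the columns of $\Psi$ be an orthonormal basis of $L^\perp$. The columns of $\Psi_t=\Sigma_t^{1/2}\Psi(\Psi^\top\Sigma_t\Psi)^{-1/2}$ are orthonormal and lie in the kernel of $Q_t$. Hence

$$\frac{\det(\Psi^\top\Sigma_{t+1}\Psi)}{\det(\theta\,\Psi^\top\Sigma_t\Psi)}=\det\big(\mathrm{Id}+\theta^{-1}\Psi_t^\top P_t\Psi_t\big)\le e^{2\theta\nu}.$$

By (5.5), we can write $\Sigma=\sigma^2\mathrm{Id}+\sum_jv_jv_j^\top$ with $v_j\in\mathcal D$. By Carathéodory's theorem, $16N^2$ summands suffice. Multiplying the inequalities above over all rounds yields

$$\det\Big(\mathrm{Id}+\sigma^{-2}\sum_j\Psi^\top v_jv_j^\top\Psi\Big)\le e^{2p\theta\nu}.\tag{5.8}$$

Now select vectors $v_j$ one at a time, as long as one of them is at distance at least $2\sigma$ from the span of $L$ and the vectors already selected. Consider the determinant in (5.8) with the sum restricted to the selected vectors. Each selection multiplies it by at least $5$. So at most $2p\theta\nu$ vectors are selected.

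Let $V_0$ be the sum of the corresponding members of $\mathcal U$. Every $v_j$ is within $2\sigma$ of $L+V_0\otimes\mathbb R^4$, which proves (5.7). □

The space $V_0$ is used only in the analysis. The algorithm does not compute it.

### 5.3. Finding dual vectors

We say that $V_0$ *obstructs* $r$ if $h_r$ is at distance less than $\lambda$ from

$$\operatorname{span}\{h_l:l\ne r\}+V_0\otimes\mathbb R^2 .$$

The following is a quantitative form of (4.3). It holds for all $V_0$ at once, so $V_0$ may depend on $B$.

**Lemma 5.4.** *With probability $1-O(\Lambda^{-1})$, for every $k\ge0$, every sum $V_0$ of $k$ members of $\mathcal U$ obstructs at most $26k(D+\log_2M)$ indices.*

*Proof.* Assume the event of section 5.1. For $k=0$ there are no obstructed indices, since $\|H^+\|\lesssim1$. Let $k\ge1$.

For each obstructed $r$, choose $\gamma^{(r)}\in\mathbb R^R$ with $r$th entry one such that $H\gamma^{(r)}$ is within $\lambda$ of $V_0\otimes\mathbb R^2$. In a sum of these vectors with random signs, each obstructed entry has modulus at least one with probability at least $\frac12$. Hence there is a $\gamma$ such that $H\gamma$ is within $R\lambda$ of $V_0\otimes\mathbb R^2$, and $|\gamma_r|\ge1$ for at least half of the obstructed $r$.

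Put $K=\bar A^+V_0$, so that $\dim K\le kD$. There are $\xi,\zeta\in K$ with

$$(\xi_r,\zeta_r)^\top=\gamma_rb_r+O^*(\lambda)\qquad\text{for all }r.$$

By (5.2) and the choice of $\lambda$, whenever $|\gamma_r|\ge1$ the vector $(\xi_r,\zeta_r)^\top$ is nonzero and makes an angle at most $\Lambda^{-3}$ with $b_r$.

Divide the lines through the origin of $\mathbb R^2$ into $\Lambda^3$ equal sectors. For each $r$, record the sector of $(\xi_r,\zeta_r)$, or record that this vector is zero. The resulting list is determined by the signs of $R\Lambda^3$ linear forms on $K\times K$. In dimension $n_0$, any $n_1$ linear forms have at most $(2n_1+1)^{n_0}$ sign patterns. So there are at most $\Lambda^{10kD}$ lists for each $V_0$, and there are at most $M^k$ spaces $V_0$. These collections do not depend on $B$.

Fix a list and $t$ indices. The probability that each of the corresponding $b_r$ lies in its listed sector or an adjacent one is at most $(3\Lambda^{-3})^t$. Take $t=\lceil k(12D+\log_2M)\rceil$. The probability that this happens for some list and some $t$ indices is at most

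$$M^k\Lambda^{10kD}(3R\Lambda^{-3})^t\le\Lambda^{-2k}.$$

Summing over $k$, we may exclude all these events. Then fewer than $2t\le26k(D+\log_2M)$ indices are obstructed. □

We assume the conclusion of Lemma 5.4 and take $V_0$ from Lemma 5.3. Let $y$ be the first column of $FT$, so that

$$y=\sum_{r\in\mathcal R}z_r+O^*(\delta_i).$$

For a unit vector $e\in\mathbb R^2$, let $e^\perp$ be its rotation through a right angle. Define

$$y_e=(\mathrm{Id}\otimes e)^\top y,\qquad\Sigma_e=(\mathrm{Id}\otimes e^\perp)^\top\Sigma\,(\mathrm{Id}\otimes e^\perp),\qquad f(e)=y_e^\top\Sigma_e^{-1}y_e .$$

If $f(e)>0$, then $1/f(e)$ is the minimum of $u^\top\Sigma_eu$ subject to $u^\top y_e=1$. It is attained at $u_e=\Sigma_e^{-1}y_e/f(e)$. We call $e$ *accepted* if $f(e)\ge(\Lambda_1\sigma)^{-2}$.

**Lemma 5.5.** *There is a set $\mathcal A\subseteq\mathcal R$, containing every index of $\mathcal R$ not obstructed by $V_0$, for which we can compute in $N^{O(1)}$ operations one vector $\phi_r$ for each $r\in\mathcal A$ such that*

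$$\|\phi_r\|\lesssim1,\qquad|\phi_r^\top z_l-\delta_{rl}|\lesssim\sigma\quad(l\in\mathcal R).\tag{5.9}$$

*Proof.* Let $r\in\mathcal R$ be unobstructed. Then there is a vector $u\perp V_0\otimes\mathbb R^2$ with $\|u\|\le1/\lambda$ and $u^\top h_l=\delta_{rl}$ for all $l$. Take $e=e_r/\|e_r\|$. The vector $u\otimes e^\perp$ is orthogonal to $L+V_0\otimes\mathbb R^4$. So (5.7) gives $u^\top\Sigma_eu\lesssim\sigma^2$. Also,

$$u^\top y_e=g_{1r}\|e_r\|+O^*(\delta_i)$$

has modulus $\gtrsim1$. By the choice of $\Lambda_1$, the vector $e$ is accepted.

Conversely, let $e$ be any accepted vector. By (5.6), $\|u_e\|\le\Lambda_1$ and

$$|u_e^\top h_l|\,|e_l^\top e^\perp|\lesssim\sigma\qquad(l\in\mathcal R).$$

Let $r\in\mathcal R$ minimize $\angle(e,e_r)$. By (5.2), $|u_e^\top h_l|\lesssim\sigma$ for the other $l\in\mathcal R$. The vector $\phi=u_e\otimes e$ satisfies $\phi^\top y=1$, so it satisfies (5.9) for this $r$. In particular $|u_e^\top h_r|\gtrsim1$, and hence $\angle(e,e_r)\lesssim\sigma$.

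Thus the accepted lines form a closed set contained in small disjoint arcs around the lines of the $e_r$. Every arc that contains an accepted line also contains a solution of $f(e)=(\Lambda_1\sigma)^{-2}$. These solutions are the real roots of a nonzero binary form of degree $4N$. We compute them, group those at an angle less than $\Lambda^{-3}/2$ from each other, and take $u_e\otimes e$ for one root in each group. □

### 5.4. Finding the terms

Let $\Phi$ have columns $\phi_r$, $r\in\mathcal A$. Compute

$$\Omega=\sigma^2\Sigma^{-1}+\Phi\Phi^\top,\qquad w_r=\Omega^{-1}\phi_r\quad(r\in\mathcal A).$$

Let $W_1$ be spanned by the eigenvectors of $\Omega$ with eigenvalue at most $\Lambda_2^{-2}$.

**Lemma 5.6.** *We have $\dim W_1\le30k(D+\log_2M)$, and $\operatorname{dist}(z_r-w_r,W_1)\lesssim\sigma$ for every $r\in\mathcal A$.*

*Proof.* The vector $w_r$ minimizes the nonnegative quadratic function

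$$x\mapsto\sigma^2x^\top\Sigma^{-1}x+\sum_{l\in\mathcal A}(\phi_l^\top x-\delta_{lr})^2 .$$

By (5.6) and (5.9), its value at $z_r$ is $\lesssim\sigma^2$. Therefore $(z_r-w_r)^\top\Omega(z_r-w_r)\lesssim\sigma^2$, which proves the distance bound.

Since $\|Z^+\|\lesssim1$, there are vectors $\tilde\phi_r=\phi_r+O^*(\sigma)$ with $\tilde\phi_r^\top z_l=\delta_{rl}$ for all $l\in\mathcal R$. The matrix $F_0=\mathrm{Id}-\sum_{r\in\mathcal A}z_r\tilde\phi_r^\top$ has norm $\lesssim1$ and annihilates $z_r$ for $r\in\mathcal A$. By Lemmas 5.4 and 5.5, the space $W_2=F_0(L+V_0\otimes\mathbb R^4)$ satisfies

$$\dim W_2\le|\mathcal R\setminus\mathcal A|+4kD\le30k(D+\log_2M).$$

Let $w\in W_1$ be a unit vector. Then $\|\Phi^\top w\|\le\Lambda_2^{-1}$, and so $\|w-F_0w\|\lesssim\Lambda_2^{-1}+\sigma$. For a unit vector $\phi\perp L+V_0\otimes\mathbb R^4$, the Cauchy–Schwarz inequality and (5.7) give

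$$|\phi^\top w|^2\le(\phi^\top\Sigma\phi)(w^\top\Sigma^{-1}w)\lesssim\Lambda_2^{-2}.$$

Consequently, $\operatorname{dist}(w,W_2)\lesssim\Lambda_2^{-1}+\sigma$. The implied constant does not depend on $\Lambda_2$, so the choice of $\Lambda_2$ makes this distance less than one. Hence $W_1\cap W_2^\perp=\{0\}$, and $\dim W_1\le\dim W_2$. □

For $j\le s+2$, let $\operatorname{mat}_j(w)$ be the mode-$j$ unfolding of $w\in\mathbb R^{4N}$, with $I_j$ rows. Let $U_j$ be the sum of the row spaces of $\operatorname{mat}_j(w)$ over $w\in W_1$. Then $\dim U_j\le I_j\dim W_1$. Let $\Theta_j$ be the orthogonal projector onto $U_j^\perp$. We call $r\in\mathcal A$ *resolved* if

$$\|\operatorname{mat}_j(w_r)\Theta_j\|_F\ge\Lambda_3^{-1}\qquad\text{for all }j\le s+2 .$$

**Lemma 5.7.** *For each resolved $r$, we can compute a rank-1 tensor $\hat z_r=z_r+O^*(\sigma)$. At most $64d^2p\theta(D+\log_2M)\,\nu$ indices of $\mathcal R$ are not resolved.*

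*Proof.* The tensor $z_r^\circ=g_{1r}\,a_r\otimes b_r\otimes e_r$ has rank one and equals $z_r+O^*(\delta)$. By Lemma 5.6,

$$\operatorname{mat}_j(w_r)\Theta_j=\operatorname{mat}_j(z_r^\circ)\Theta_j+O^*(\sigma).\tag{5.10}$$

The columns of the first matrix on the right are multiples of the mode-$j$ factor of $z_r^\circ$. If $r$ is resolved, that matrix has norm $\gtrsim1$. So the dominant left singular vector of the left side gives the direction of this factor with error $\lesssim\sigma$. Let $v$ be the Kronecker product of these $s+2$ unit vectors. By (5.9), $\hat z_r=v/(\phi_r^\top v)$ has the required accuracy.

Next, suppose that the test fails in mode $j$ for more than $I_j\dim U_j$ indices. Some combination of the corresponding $z_r$, with a coefficient vector of norm one, is orthogonal to $\mathbb R^{I_j}\otimes U_j$. By (5.10), each of these $z_r$ is within $\Lambda_3^{-1}+O^*(\sigma)$ of this subspace. So the combination has norm at most $\sqrt R\,(\Lambda_3^{-1}+O^*(\sigma))$. For large $\Lambda_3$, this contradicts $\|Z^+\|\lesssim1$.

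Since $\sum_{j\le s+2}I_j^2\le d^2$, the number of unresolved indices is at most

$$|\mathcal R\setminus\mathcal A|+d^2\dim W_1\le30(d^2+1)k(D+\log_2M).$$

Now use $k\le2p\theta\nu$ and $d\ge4$. □

To end the stage, we remove the resolved indices from $\mathcal R$ and replace $F$ by

$$\Big(\mathrm{Id}-\sum_{r\text{ resolved}}\hat z_r\phi_r^\top\Big)F .$$

By (5.9) and Lemma 5.7, the first factor has norm $\lesssim1$. It maps each resolved $x_r$ to $O^*(\sigma)$, and it moves each remaining $x_r$ by $O^*(\sigma)$. The choice of $\Lambda_4$ therefore restores (5.3) for stage $i+1$. No later batch has been used.

### 5.5. Proof of Theorem 5.1

*Correctness.* By Lemma 5.7 and (5.1), no index remains after $q$ stages. We then have a matrix $\widehat Z=Z+O^*(\delta_{q+1})$ whose columns are rank-1 tensors. Row $r$ of $\widehat Z^+T$ equals $g_r^\top/g_{1r}+O^*(\delta_{q+1})$. Its outer product with $\hat z_r$ is within $\varepsilon$ of the $r$th term, by the choice of $C_*$.

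There are at most $pq\le\Lambda$ rounds. So the total failure probability is $O(\Lambda^{-1})$, which is at most $1/N$ for the values of $m$ considered.

*The cost of one round.* All steps except the minimization over (5.4) take $(Nm)^{O(1)}$ operations. The set (5.4) is the convex hull of zero and the matrices $\beta vv^\top$, with $v$ a unit vector in $\Sigma_t^{-1/2}\mathcal D$. Here $\beta\le3N$. We use the conditional gradient method; see [9]. Suppose that at each iterate $P$ we can solve

$$\max\{v^\top(\widehat Q_t-P)v:\ v\in\Sigma_t^{-1/2}\mathcal D,\ \|v\|=1\}\tag{5.11}$$

to within $\eta/(12N)$. A step of length $\tau$ then changes the optimality gap $\Delta$ to at most

$$(1-\tau)\Delta+\tau\eta/2+2\beta^2\tau^2 .$$

Taking $\tau=2/(l+2)$ in step $l=0,1,\dots$ reaches a gap of at most $\eta$ in $O(N^2/\eta)$ steps. It remains to choose the parameters and to solve (5.11).

*Case (i).* Take $q=d$, $p=\lceil3\log_2(1/\delta)\rceil$, and $\rho=\Lambda^{-p-c_1}$, with $c_1$ a large absolute constant. Let $\mathcal U$ consist of the lines spanned by the tensors $v_1\otimes\cdots\otimes v_s\neq0$ whose factors have entries in $\rho\mathbb Z\cap[-2,2]$. This family has the required approximation property, with $D=1$ and $M\le(5/\rho)^d$. Take

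$$\theta=\big(128d^2p(1+\log_2M)\big)^{-1}.$$

The first two conditions of (5.1) hold. The numbers $p$, $\log M$, and $\theta^{-1}$ are bounded by fixed powers of $d\log(\Lambda/\varepsilon)$. Since $\log_2N<d$, the third condition holds when $m\ge(d\log_2(\kappa/\varepsilon))^C$ and $C$ is large. The stated input error is then below $\delta\Lambda^{-3}$.

To solve (5.11), first let $v$ be proportional to $\Sigma_t^{-1/2}(v_1\otimes\cdots\otimes v_s\otimes w)$, where $v_1,\dots,v_s$ and $w\in\mathbb R^4$ are arbitrary unit vectors. We ask whether a given objective value is reached with all coordinates in given intervals. This is a system of $O(d)$ polynomial equations and inequalities, of degree at most $2s+2$, in $d+4$ real unknowns. By Renegar [18], solvability of $n_1$ such conditions of degree at most $n_2$ in $n_0$ unknowns can be decided in $(n_1n_2)^{O(n_0)}$ operations. Here this is $d^{O(d)}$.

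Bisection on the objective value, and then on the coordinates, gives a point of the grid within $\rho$ in each coordinate of a nearly optimal point. By (5.5), each round multiplies the condition number of $\Sigma_t$ by at most $1+3N/\theta\le\Lambda^2$. Moving to the grid therefore changes the unit vector $v$, and the objective, by $O^*(\rho\Lambda^p)$. This is small enough by the choice of $c_1$. The total cost is $d^{O(d)}m^{O(1)}$.

*Case (ii).* Take $q=\lceil21/\alpha\rceil$ and $\theta=N^{-\alpha/10}$. Then $\delta\ge N^{-c_2}$ for a constant $c_2$, so a constant $p$ satisfies $\theta^p\le\delta^3$. Choose constants $\omega,\rho\in(0,1)$ such that

$$(3I_{\max}/\omega)^\omega\le2^{\alpha/30},\qquad2\rho^\omega\le I_{\max}^{-c_2}.$$

For each $j\le s$, take a $\rho$-net of constant size in the unit sphere of $\mathbb R^{I_j}$. For each tuple $(v_1,\dots,v_s)$ of net points, let $U$ be spanned by all tensors obtained from $v_1\otimes\cdots\otimes v_s$ by replacing at most $\omega s$ factors by arbitrary vectors. Let $\mathcal U$ be the family of these spaces. Then $M=N^{O(1)}$, and

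$$\dim U\le\sum_{l\le\omega s}\binom sl I_{\max}^l\le(3I_{\max}/\omega)^{\omega s}\le N^{\alpha/30}.$$

Write each factor of a unit rank-1 tensor as a net point plus an error of norm at most $\rho$, and expand the product. The terms with at most $\omega s$ error factors lie in the corresponding $U$. The others have total norm at most $2^s\rho^{\omega s}\le\delta$. So $\mathcal U$ has the approximation property, with $D=\lfloor N^{\alpha/30}\rfloor$.

Here $d=O(\log N)$. For large $N$, it follows that $64d^2p\theta(D+\log_2M)\le N^{-\alpha/20}$ and that the lower bound on $m$ in (5.1) is at most $N^\alpha$. Thus (5.1) holds. Problem (5.11) now amounts to $M$ symmetric eigenvalue problems, one for each member of $\mathcal U$. The total cost is $N^{O(1)}$, and the tolerated error $\delta\Lambda^{-3}$ is at least $N^{-O(1)}$. □

## 6. Discussion

The conditions of [6, 11, 21] need two complementary Khatri–Rao products of full column rank. We have shown that one is enough when three short random modes are present. For uniqueness, the $R$ slices needed before are replaced by $5d^3$ slices. For bounded mode sizes, this number is polylogarithmic in $N$.

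Theorem 4.1 holds for every $A$ of full column rank, but only for almost all $(B,E,G)$. It does not provide a test for one given triple. The smallest sufficient $m$ lies between $d/6$ and $5d^3$, and we do not know its order. We also do not know whether one of the two modes of size two can be omitted.

Theorem 5.1 is a complexity result, and its exponents are large. In part (ii), the degree of the polynomial grows as $\alpha$ decreases. For fixed order and growing mode sizes, part (i) takes time exponential in $d\log d$. It therefore does not conflict with the evidence of Wein [22] that, at fixed order, polynomial-time methods cannot go far beyond the square root of the number of entries.

Finally, the algorithm uses the Gaussian distribution of $G$ in Lemma 5.2. It would be interesting to obtain the same guarantee when $G$ is only a small random perturbation of an arbitrary matrix.
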